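# An Arcsine Law for Statistical Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic leveraging reduces a large least-squares problem by drawing rows with probabilities proportional to their leverage scores. It is of most use when these scores are far from uniform, and the standard test matrices with this property have independent multivariate $t$ rows. We ask how the leverage of the drawn row is distributed.

For Cauchy rows, the limit as the number $n$ of rows grows is the arcsine law, whatever the number $p$ of columns. For general i.i.d. rows and $0<\nu<2$, the limit is $\mathrm{Beta}(1-\nu/2,\nu/2)$ if and only if the projections of a row are regularly varying with index $\nu$, uniformly over directions. The converse comes from an inequality that every limit law satisfies, and whose nondegenerate equality cases are exactly these Beta laws. We also prove a nonasymptotic version. For Cauchy rows, the total variation distance to the arcsine law is at most $\pi(p+2)/(2n+4)$.

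These laws put enough mass near zero to change the behavior of the leveraging estimator. On $t_\nu$ designs with $\nu<2$ and $1\ll r\ll n^{2/\nu-1}$ sampled rows, its excess prediction error has exact order $r^{2(\nu-1)/(2-\nu)}$ in probability, and a mixed stable limit. In this range, further sampling does not help on Cauchy designs, and it is harmful when $1<\nu<2$.

## 1 Introduction

A tall least-squares problem can be solved approximately from a small random sample of its rows. When some rows matter much more than others, the sample should favor them. Algorithmic leveraging does this by using the leverage scores as sampling probabilities [6, 10].

Ma, Mahoney and Yu [10] studied the bias and variance of the resulting estimators. They found that both ends of the distribution of the scores matter: large scores defeat uniform sampling, while small scores inflate the variance of leverage sampling. To produce both effects they used matrices with multivariate $t$ rows having one, two or three degrees of freedom, and they described the scores by simulation. Such matrices have become common benchmarks, but those of infinite variance fall outside the large-$n$ normal theory developed since [11].

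This paper asks what the leverage scores of these matrices look like to the sampling algorithm. That is, if one row is drawn by leverage sampling, what is the law of its leverage? We have not found this question in the literature.

The answer depends only on the tail index. For Cauchy rows the limit is the arcsine law, with density $1/(\pi\sqrt{h(1-h)})$, and for tail index $\nu<2$ it is a generalized arcsine law. The dimension and the directions in which large rows point have no effect.

Our main result characterizes all row distributions that lead to these limits. With one predictor this is a classical fact about normalized sums, whose converse is proved by Tauberian theorems. With several predictors the normalization is the inverse of a random matrix. Moreover, the converse must recover the tail in every direction from the law of one scalar. We do this through a positive definite kernel arising from the second difference of $\log\det X^TX$.

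We then give error bounds of optimal order that hold for all $n$ and $p$. Finally, we determine the typical error of the basic leveraging estimator on $t$ designs. It can be polynomially smaller than its variance formula suggests, and it can increase with the subsample size.

Section 2 fixes notation and reviews earlier work. Section 3 states the results, Section 4 compares them with the simulations reported in [10], and Section 5 discusses what remains open. Appendix A contains toy examples, and Appendix B contains the proofs.

## 2 Background, Notation, and Related Work

### 2.1 Leverage Scores and the Sampled Leverage

Let $X$ be an $n\times p$ matrix with rows $x_i^T$, and let $S_n=X^TX$. The hat matrix $H$ is the orthogonal projection onto the column space of $X$, and the leverage scores are its diagonal entries $h_i$. They sum to the rank of $X$, and appending a row increases none of them. If $S_n$ is invertible, an appended row $x$ has leverage

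$$h=\frac{q}{1+q},\qquad q=x^TS_n^{-1}x. \tag{1}$$

The variables $h$ and $q=h/(1-h)$ will always be related in this way. Define

$$\widehat\Lambda=\frac1p\sum_{i=1}^n h_i\,\delta_{h_i},\qquad \Lambda_n=\mathbf E\,\widehat\Lambda .$$

When $X$ has full rank, $\widehat\Lambda$ is the law of the leverage of a row drawn with probabilities $h_i/p$. The measure $\Lambda_n$ is its average over a random design. For i.i.d. rows,

$$n\,\mathbf E[h_1g(h_1)]=p\int g\,d\Lambda_n. \tag{2}$$

For $0<a<1$, the generalized arcsine law $B_a$ is the $\mathrm{Beta}(1-a,a)$ distribution:

$$B_a(dh)=\frac{\sin\pi a}{\pi}\,h^{-a}(1-h)^{a-1}dh,\qquad \frac{B_a(dh)}h=\frac{\sin \pi a}{\pi}\,q^{-a-1}dq. \tag{3}$$

Throughout, $\nu=2a$. The **$T_\nu$ design** has rows $x_i=z_i/\sqrt{\gamma_i}$, where the $z_i\sim N(0,I_p)$ and $\gamma_i\sim\mathrm{Gamma}(a,1)$ are all independent. Leverage scores and fitted values are unchanged by invertible linear transformations of the predictors. Hence this covers centered multivariate $t_\nu$ rows with any nonsingular scale matrix.

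### 2.2 Leveraging Estimators

Let $y=X\beta_0+\epsilon$ with $\epsilon\sim N(0,\sigma^2I)$, and let $\hat\beta_{ols}$ be the full least-squares estimate. Draw $r$ rows independently with probabilities $\pi_i$, and let $N_i$ count the draws of row $i$. A subsampling estimator $\tilde\beta$ minimizes $\sum_iw_i(y_i-x_i^T\beta)^2$. We use three of the estimators in [10].

- **LEV** takes $\pi_i=h_i/p$ and $w_i=N_i/(r\pi_i)$.
- **SLEV** takes $\pi_i=\alpha h_i/p+(1-\alpha)/n$, for a fixed $\alpha\in(0,1)$, and $w_i=N_i/(r\pi_i)$.
- **LEVUNW** takes $\pi_i=h_i/p$ and $w_i=N_i/r$.

We measure their error by

$$\mathcal R=\sigma^{-2}\,\mathbf E_\epsilon\|X(\tilde\beta-\hat\beta_{ols})\|^2,$$

with $\mathcal R=\infty$ if the subsample loses rank. This is a function of the design and the subsample. It is the excess prediction error, because $\sigma^{-2}\mathbf E_\epsilon\|X(\tilde\beta-\beta_0)\|^2=p+\mathcal R$.

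### 2.3 Additional Related Work

When $p=1$, the scores are the ratios $x_i^2/\sum_jx_j^2$, whose study goes back to Darling [3] and Breiman [2]. The law $B_a$ is that of a size-biased normalized jump of a stable subordinator [14]; see the survey [16]. Converse theorems appear in [2, 7, 13]. We regard the case $p=1$ of Theorem 1 as known, and our leave-one-out calculations are matrix analogues of the Palm calculations in [14].

For $p>1$, the closest characterization we know concerns the degenerate limit $\delta_0$. Maller [12] related negligibility of the largest leverage to asymptotic normality of matrix-normalized sums. Hahn and Klass [9] had characterized that normality by a condition holding uniformly over projections. Theorem 1 is a counterpart in which the leverage does not vanish.

For LEV, the variance expansion in [10] gives $\mathcal R$ a mean of about $np/r$ on every tall design without zero rows. Raskutti and Mahoney [17] proved an upper bound of this order that holds with constant probability. They also proved a better bound for unweighted sampling when a few rows carry most of the leverage, and Theorem 4(c) is in that spirit.

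Ma, Zhang, Xing, Ma and Mahoney [11] proved asymptotic normality when $X^TX/n$ has eigenvalues bounded above and below, or when $n$ is fixed. They note that $t_1$ designs violate their conditions. Dobriban and Liu [5] treated elliptical designs with $n$, $p$ and $r$ proportional. There, concentration of quadratic forms makes the leverage asymptotically a deterministic function of the row's scale. No such concentration is available for fixed $p$.

## 3 Distribution of the Sampled Leverage

This section has three parts.

- Section 3.1 characterizes the arcsine limits in fixed dimension.
- Section 3.2 gives bounds valid for all $n$ and $p$.
- Section 3.3 finds the consequences for the leveraging estimators.

### 3.1 Limit Laws for Independent Rows

**Assumption 1.** The dimension $p$ is fixed. The rows are i.i.d. copies of a vector $x$ whose law does not depend on $n$ and is not supported on a proper linear subspace.

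**Definition 1.** Put $F(u)=\Pr[|u^Tx|>1]$. The vector $x$ is *uniformly regularly varying with index $\nu$* if $F(u)>0$ for all $u\neq0$ and, for every $s>0$,

$$\frac{F(su)}{F(u)}\longrightarrow s^\nu\qquad\text{as } u\to0 \text{ in }\mathbb R^p\setminus\{0\}.$$

This says that the tails of the projections of $x$ are regularly varying, uniformly over directions. It holds for multivariate $t_\nu$ vectors and for vectors with i.i.d. symmetric $\nu$-stable coordinates, $\nu<2$. It also allows different slowly varying factors in different directions.

**Theorem 1.** *Under Assumption 1, let $0<a<1$. Then $\Lambda_n\Rightarrow B_a$ if and only if $x$ is uniformly regularly varying with index $2a$.*

**Remark.** By (2) and (3), the expected number of rows with leverage above $t\in(0,1)$ then tends to

$$p\,\frac{\sin\pi a}{\pi a}\Big(\frac{1-t}{t}\Big)^a .$$

For example, a very tall Cauchy matrix has on average about $2p/\pi$ rows with leverage above $1/2$.

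The converse in Theorem 1 rests on a constraint that applies to all limit laws. For a probability measure $\Lambda$ on $[0,1]$, define

$$m(\Lambda)=\int h\,d\Lambda,\qquad b(\Lambda)=\int\frac{-\log(1-h)}{h}\,d\Lambda\in[1,\infty],$$

where the second integrand equals $1$ at $h=0$.

**Theorem 2.** *Under Assumption 1, suppose that $\Lambda_n\Rightarrow\Lambda$. Then*

$$m(\Lambda)+\frac1{b(\Lambda)}\le1. \tag{4}$$

*Equality holds if and only if $\Lambda$ is $\delta_0$, $\delta_1$, or $B_a$ for some $a\in(0,1)$.*

**Remark.** No moment or smoothness assumption is made on the rows. The quantity $m(\Lambda)$ is the limit of $p^{-1}\mathbf E\sum h_i^2$, so it measures how unequal the scores are. Appending a row of leverage $h$ increases $\log\det S_n$ by $-\log(1-h)$, so $b(\Lambda)$ measures how fast information accumulates. In these terms, the arcsine laws are the most unequal limits for a given rate of accumulation.

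### 3.2 Bounds for Finite Matrices

The next result starts from an arbitrary fixed matrix and rescales its rows as in the $t$ distribution. We write $d_{TV}$ for total variation distance.

**Theorem 3.** *Let $Z$ be any $n\times p$ matrix of rank $p$, with rows $z_i^T$ and leverage scores $\ell_i$. Let $x_i=z_i/\sqrt{\gamma_i}$, where the $\gamma_i$ are i.i.d. $\mathrm{Gamma}(a,1)$ and $0<a<1$. Put $\Delta=p^{-1}\mathbf E\operatorname{tr}[(X^TX)^{-1}Z^TZ]$. Then*

$$m(\Lambda_n)=1-a+\Delta,\qquad \Delta\le d_{TV}(\Lambda_n,B_a)\le\frac{\pi}{\sin\pi a}\,\Delta, \tag{5}$$

*and*

$$\Delta\le\frac{C_a}{p}\sum_{i=1}^n\ell_i^{1/a}. \tag{6}$$

*Here $C_a$ depends only on $a$, and one may take $C_{1/2}=1/2$. When $Z$ is a stack of identity matrices, (6) is sharp up to a factor depending only on $a$, and it is an equality for $a=1/2$.*

**Corollary 1.** *For the $T_\nu$ design with $0<\nu<2$ and $n>p$,*

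$$d_{TV}(\Lambda_n,B_a)\le C_a'\,(p/n)^{(1-a)/a}.$$

*For the $T_1$ design,*

$$\frac12\le\frac1p\mathbf E\sum_ih_i^2\le\frac12+\frac{p+2}{2(n+2)},\qquad d_{TV}(\Lambda_n,B_{1/2})\le\frac{\pi(p+2)}{2(n+2)}. \tag{7}$$

These statements average over the design. When $p$ is large, they also describe a single matrix.

**Lemma 1.** *If the rows of $X$ are independent and $f$ is $L$-Lipschitz with $f(0)=0$, then*

$$\mathbf{Var}\Big[\frac1p\sum_if(h_i)\Big]\le\frac{4L^2}p .$$

**Remark.** Take $f(h)=h^k$ for $k\ge2$. It follows that, for $T_\nu$ designs, $\widehat\Lambda\Rightarrow B_a$ in probability whenever $p\to\infty$ and $n/p\to\infty$, at any relative rates.

### 3.3 Consequences for the Leveraging Estimators

The leading part of $\mathcal R_{LEV}$ is $p^2/r^2$ times the sum of the reciprocal leverages of the $r$ sampled rows. Under $B_a$, the variable $1/h$ has tail index $1-a$. This suggests a stable limit, which the next theorem confirms.

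To describe it, let $G=\sum_jt_jz_jz_j^T$, where the $t_j$ form a Poisson process on $(0,\infty)$ with intensity $t^{-a-1}dt/\Gamma(a)$ and the $z_j$ are independent $N(0,I_p)$ vectors. This matrix is almost surely finite and positive definite. With $z\sim N(0,I_p)$, put

$$D=\frac{\mathbf E_z(z^TG^{-1}z)^a}{p(1-a)},\qquad \kappa=\frac{2a-1}{1-a}=\frac{2(\nu-1)}{2-\nu}.$$

Let $\Xi$ be a positive stable variable, independent of $G$, with $\mathbf Ee^{-s\Xi}=\exp(-s^{1-a})$.

**Theorem 4.** *Consider the $T_\nu$ design with $0<\nu<2$ and fixed $p$. Let $n,r\to\infty$ with $r\le n$.*

*(a) If $r/n^{(1-a)/a}\to0$, then $r^{-\kappa}\,\mathcal R_{LEV}\Rightarrow p^2D^{1/(1-a)}\,\Xi$.*

*(b) If $r/n^{(1-a)/a}\to\infty$, then $\mathcal R_{LEV}/(np/r)\to1$ in probability.*

*(c) $\mathcal R_{LEVUNW}=O_P(1)$.*

*(d) $\mathcal R_{SLEV}=O_P(n^a/r)$. If $\nu>1$ and $r/n^{1-a}\to0$, then $(n/r)^{2-1/a}/\mathcal R_{SLEV}=O_P(1)$.*

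**Remark.** The value $np/r$ describes a typical LEV subsample above the threshold $r=n^{2/\nu-1}$, but not below it. For Cauchy rows, $\mathcal R_{LEV}$ has the same nondegenerate limit throughout $1\ll r\ll n$. For $1<\nu<2$, its order increases polynomially with $r$ below the threshold and decreases above it.

**Remark.** Shrinkage has a threshold of its own. Compare (d) with (a) and (b). In either regime, $\mathcal R_{SLEV}/\mathcal R_{LEV}\to0$ in probability if $r\gg n^{1-\nu/2}$. If $\nu>1$ and $r\ll n^{1-\nu/2}$, the ratio instead tends to infinity in probability.

## 4 Empirical Evaluation

The table of summary statistics in Section 4.1 of [10] reports the standard deviation $s$ of the probabilities $h_i/p$ for seven individual $T_1$ matrices. From it one recovers $p^{-1}\sum h_i^2=p(ns^2+1/n)$, up to rounding. We compare these values with (7). No new simulation is involved.

| $n$ | $p$ | reported $s$ | implied $p^{-1}\sum h_i^2$ | interval for its mean, from (7) |
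|---|---|---|---|---|
| 1000 | 10 | 8.40e-3 | 0.72 | [0.5, 0.506] |
| 1000 | 50 | 3.07e-3 | 0.52 | [0.5, 0.526] |
| 1000 | 100 | 2.08e-3 | 0.53 | [0.5, 0.551] |
| 5000 | 10 | 3.00e-3 | 0.45 | [0.5, 0.502] |
| 5000 | 50 | 1.39e-3 | 0.49 | [0.5, 0.506] |
| 5000 | 250 | 6.11e-4 | 0.52 | [0.5, 0.526] |
| 5000 | 500 | 4.24e-4 | 0.55 | [0.5, 0.551] |

All five matrices with $p\ge50$ lie within $0.01$ of the predicted interval. The two with $p=10$ fluctuate more, as Lemma 1 allows. Across the same seven matrices, the reported ratio of the largest score to the smallest ranges over about four orders of magnitude.

The variance plots in [10] decrease with $r$ on $T_1$ data. This does not conflict with Theorem 4, since those plots average squared errors over many subsamples, whereas the theorem concerns a typical subsample.

## 5 Discussion and Conclusion

For rows with a common tail index below two, leverage sampling sees a universal distribution of scores. That distribution in turn determines the tail index in every direction. Its mass near zero explains why the mean error and the typical error of the leveraging estimator can move in opposite directions as the subsample grows.

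Two questions remain open. First, Theorem 2 constrains all limit laws but does not list them. Designs with several tail indices, or with an intercept, are not covered by Definition 1. Second, Theorem 4 keeps $p$ fixed, although Theorem 3 suggests that a version with growing $p$ should exist.

## Appendix A: Toy Examples

- **Example 1: Two tail indices.** Let $x=\xi_Je_J\in\mathbb R^2$, where $J$ is uniform on $\{1,2\}$ and independent of the $\xi_j$, and $|\xi_j|$ has a regularly varying tail of index $2a_j\in(0,2)$. The columns of $X$ have disjoint supports. Applying Theorem 1 to each gives the limit $(B_{a_1}+B_{a_2})/2$. Inequality (4) now says that the harmonic mean of $a_1,a_2$ is at most their arithmetic mean, so it is strict when $a_1\ne a_2$. Thus convergence of $\Lambda_n$ does not by itself force an arcsine limit.

- **Example 2: Two slowly varying factors.** In Example 1, take tails asymptotic to $t^{-\nu}$ and $t^{-\nu}\log t$. Definition 1 holds, although no scalar normalization of $X^TX$ has a nonsingular limit.

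- **Example 3: The in-fill line.** For the deterministic design $x_i=1/i$ of [10], the limiting scores are $6/(\pi i)^2$. Here $m=2/5$, and Euler's product for the sine gives $b=\log(\sqrt6/\sin\sqrt6)$. Thus $m+1/b\approx1.14$. By Theorem 2, no i.i.d. design of any fixed dimension has this limit law.

## Appendix B: Proofs of the Main Results

Under Assumption 1, $p$ rows are linearly independent with positive probability. Split the sample into blocks of $p$ rows. Superadditivity of $\lambda_{\min}$ and Hoeffding's inequality give constants $c,C>0$ such that

$$\Pr[\lambda_{\min}(S_n)<cn]\le Ce^{-cn}. \tag{8}$$

In particular, $\Lambda_n$ has total mass $1-O(e^{-cn})$.

### B.1 Proof of Sufficiency in Theorem 1

Let $\psi(u)=\mathbf E[1-\cos(u^Tx)]$. We first show that

$$\psi(su)/\psi(u)\to s^\nu\qquad(u\to0). \tag{9}$$

This is a uniform version of a classical Abelian theorem [15].

Choose $\nu'\in(\nu,2)$ and $\delta>0$ such that $F(2u)\le2^{\nu'}F(u)$ for $\|u\|\le\delta$. The function $F$ is lower semicontinuous, positive away from zero, and nondecreasing along rays. It is therefore bounded below on $\|u\|\ge\delta$. Iterating the doubling bound until the argument leaves the ball gives $F(2^ku)\le C2^{k\nu'}F(u)$ for all $u$ and all $k\ge0$. Hence

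$$\mathbf E\big[(u^Tx)^2;\ |u^Tx|\le2^{-K}\big]\le\sum_{k\ge K}4^{-k}F(2^{k+1}u)\le C'2^{-K(2-\nu')}F(u).$$

On $(2^{-K},\infty)$, the law of $|u^Tx|$ divided by $F(u)$ converges weakly to $\nu t^{-\nu-1}dt$, because its tails converge. Letting $u\to0$ and then $K\to\infty$, we obtain

$$\frac{\psi(u)}{F(u)}\to\int_0^\infty(1-\cos t)\,\nu t^{-\nu-1}dt\in(0,\infty),$$

which proves (9).

For $s>0$ define $k_s(h)=(1-e^{-sq})/h$. It is continuous and positive on $[0,1]$, with $k_s(0)=s$ and $k_s(1)=1$. Let $z\sim N(0,I_p)$ be independent of the rows. Put $u_n=\sqrt2\,S_n^{-1/2}z$, or $u_n=0$ if $S_n$ is singular. Since $\mathbf E_z\cos(\sqrt s\,u_n^Tx)=\exp(-sx^TS_n^{-1}x)$ for invertible $S_n$, equations (1), (2) and (8) give

$$p\int k_s\,d\Lambda_{n+1}=(n+1)\,\mathbf E\,\psi(\sqrt s\,u_n)+o(1).$$

By (8), we have $0<\|u_n\|\le n^{-1/4}$ outside an event of probability $o(1/n)$. Thus (9) shows that every subsequential limit $\Lambda$ of $\Lambda_n$ satisfies $\int k_s\,d\Lambda=s^a\int k_1\,d\Lambda$. Written out, this is

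$$\Lambda\{1\}+s\Lambda\{0\}+\int_{(0,1)}(1-e^{-sq})\frac{\Lambda(dh)}h=\text{const}\cdot s^a\qquad(s>0).$$

A Bernstein function determines its constant term, linear term and Lévy measure uniquely [18, Theorem 3.2]. Hence $\Lambda$ has no atoms at $0$ or $1$, and $\Lambda(dh)/h$ is proportional to $q^{-a-1}dq$. Since $\Lambda$ has mass one, (3) gives $\Lambda=B_a$. ∎

### B.2 An Inequality from Appending Two Rows

For a positive definite matrix $A$ and a row $x$, write

$$\tilde x=\frac{A^{-1/2}x}{\sqrt{1+x^TA^{-1}x}},\qquad h=\|\tilde x\|^2 .$$

Given $a$, define the tensors

$$\Theta_k(A)=\mathbf E_x\big[(k(1-h)-a)\,\tilde x^{\otimes2k}\big],\qquad k\ge1.$$

We use the Euclidean norm on tensors.

**Lemma 2.** *Under Assumption 1, suppose that $\Lambda_n\Rightarrow\Lambda$ and $b(\Lambda)<\infty$. Set $a=1/b(\Lambda)$. Then $m(\Lambda)+a\le1$. If equality holds, then for every $k\ge1$,*

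$$N\,\Theta_k(S_n)\to0\quad\text{in probability as }N\to\infty, \tag{10}$$

*where $n$ is uniform on $\{2N,\dots,3N-1\}$ and independent of the rows.*

*Proof.* Write $m=m(\Lambda)$ and $b=b(\Lambda)$, and fix $t\in(0,1)$. Let $\mathcal E$ be the event that $S_N$ is invertible. On $\mathcal E$, define

$$\chi(x)=\mathbf 1\{x^TS_N^{-1}x\le t/(1-t)\}.$$

By (1) and (2),

$$\limsup_N\,N\Pr[\mathcal E,\ \chi(x)=0]\le\varepsilon_t:=\frac pt\,\Lambda([t,1]). \tag{11}$$

Since $b<\infty$, we have $\Lambda\{1\}=0$, so $\varepsilon_t\to0$ as $t\to1$.

Let $\Theta_k^t$ be defined like $\Theta_k$, with $a\chi(x)$ in place of $a$. For fixed $n$ with $2N\le n<3N$, put

$$\mathcal D_n=\sum_{k\ge1}\frac1k\,\mathbf E\big[\|\Theta_k^t(S_n)\|^2;\ \mathcal E\big]\ge0 .$$

*Step 1: an identity for $\mathcal D_n$.* Take two new independent rows $x,x'$ and set $A=S_n$. Let $h,h'$ be their leverages when each is appended alone to the first $n$ rows. Let $(H_{ij})_{i,j\le2}$ be their block of the hat matrix when both are appended.

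On $\mathcal E$, this block equals $I-(I+\Gamma)^{-1}$, where $\Gamma$ is the Gram matrix of $x,x'$ in the inner product given by $S_n^{-1}$. Put $\rho=(\tilde x^T\tilde x')^2<1$ and $\lambda(h)=-\log(1-h)$. Inverting the $2\times2$ matrix gives

$$H_{12}^2=\frac{(1-h)(1-h')\rho}{(1-\rho)^2},\qquad h-H_{11}=\frac{(1-h)\rho}{1-\rho},\qquad \lambda(h)-\lambda(H_{11})=-\log(1-\rho).$$

Writing $\chi=\chi(x)$ and $\chi'=\chi(x')$, we also have

$$\|\Theta_k^t(S_n)\|^2=\mathbf E_{x,x'}\big[(k(1-h)-a\chi)\,(k(1-h')-a\chi')\,\rho^k\big].$$

Expand the product, sum the series $\sum k\rho^k$, $\sum\rho^k$ and $\sum\rho^k/k$, and use the symmetry between $x$ and $x'$. The result is

$$\mathcal D_n=\mathbf E\Big[H_{12}^2-2a\chi'(h-H_{11})+a^2\chi\chi'\big(\lambda(h)-\lambda(H_{11})\big);\ \mathcal E\Big]. \tag{12}$$

Sum and expectation may be exchanged because each of the three series has nonnegative terms and a bounded sum. For the third, note that $S_n\succeq S_N$, so $\chi=1$ implies $H_{11}\le h\le t$.

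*Step 2: the three terms.* In any hat matrix, the squared off-diagonal entries of row $i$ sum to $h_i-h_i^2$. Exchangeability therefore gives

$$\mathbf EH_{12}^2=\frac{p\int(1-h)\,d\Lambda_{n+2}}{(n+1)(n+2)}.$$

For the second term, the scores sum to the rank, so

$$\mathbf E[h-H_{11};\mathcal E]=\frac p{(n+1)(n+2)}+O(e^{-cN}).$$

We must also account for the factor $\chi'$. The difference $h-H_{11}$ is nonnegative and is at most the leverage of $x$ among $x_{N+1},\dots,x_n,x$. That leverage has mean at most $p/N$ and is independent of $\mathcal E$ and $\chi'$. Hence

$$\mathbf E[(1-\chi')(h-H_{11});\mathcal E]\le\frac pN\Pr[\mathcal E,\ \chi'=0].$$

For the third term, let $L_j$ be the mean of $\lambda(\min(h_1,t))$ in a sample of $j$ rows. The difference $\lambda(\min(h,t))-\lambda(\min(H_{11},t))$ is always nonnegative, and it equals $\lambda(h)-\lambda(H_{11})$ when $\chi=1$. So the third term of (12) is at most $a^2(L_{n+1}-L_{n+2})$. By (2),

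$$jL_j\to p\int\frac{\lambda(\min(h,t))}h\,d\Lambda\le pb.$$

*Step 3: summation.* Sum over $2N\le n<3N$. The bounds on the third term telescope, and $N\sum_n1/((n+1)(n+2))\to1/6$. Using (11), $a\le1$ and $ab=1$, we obtain

$$\limsup_N\,N\sum_{n=2N}^{3N-1}\mathcal D_n\le\frac p6\,(1-m-2a+a^2b)+2p\varepsilon_t=\frac p6\,(1-m-a)+2p\varepsilon_t. \tag{13}$$

The left side is nonnegative. Letting $t\to1$ proves $m+a\le1$.

Now suppose $m+a=1$, and let $n$ be random as in the statement. On $\mathcal E$ we have $\|\Theta_k-\Theta_k^t\|\le\Pr_x[\chi=0]$. By (11), (13) and the Cauchy–Schwarz inequality,

$$\limsup_N\,\mathbf E\big[\|N\Theta_k(S_n)\|;\ \mathcal E\big]\le\sqrt{2kp\varepsilon_t}+\varepsilon_t .$$

The left side does not depend on $t$, so it is zero. This proves (10). ∎

### B.3 Recovering the Tails, and Proofs of Theorems 1 and 2

**Lemma 3.** *Under Assumption 1, suppose that (10) holds for all $k\ge1$ with some $a\in(0,1)$. Then $x$ is uniformly regularly varying with index $2a$.*

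*Proof.* Multiplying $x$ by an independent random sign changes neither the hypothesis nor the conclusion, so assume that $x$ is symmetric. Take any nonzero vectors $u_j\to0$. It suffices to find a subsequence along which $F(u_j)>0$ and $F(su_j)/F(u_j)\to s^{2a}$ for all $s>0$. Positivity of $F(u)$ for every $u\ne0$ then follows by taking $u_j=u/j$.

*Step 1: choosing normalizations.* Set

$$N_j=\big\lfloor1/\mathbf E\min(1,(u_j^Tx)^2)\big\rfloor ,$$

which is finite and tends to infinity. Let $n$ be random as in (10), with $N=N_j\ge2$.

With probability at least $(1-1/N_j)^{3N_j}\ge1/64$, all of the first $3N_j$ rows satisfy $|u_j^Tx_i|\le1$. The sum of $\min(1,(u_j^Tx_i)^2)$ over these rows has mean at most $3$. By Markov's inequality, $u_j^TS_nu_j\le400$ with probability at least $1/128$.

Next, for $A=S_n$, the quantity $N_j\mathbf E_xh$ has mean at most $p/2$. It therefore exceeds $200p$ with probability at most $1/400$. Finally, (10) implies that $\sum_k2^{-k}\min(1,\|N_j\Theta_k(S_n)\|)\to0$ in probability.

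For all large $j$ we can thus choose a positive definite realization $A_j$ of $S_n$ such that

$$\|A_j^{1/2}u_j\|\le20,\qquad N_j\mathbf E_xh\le200p,\qquad N_j\Theta_k(A_j)\to0\ \text{ for every }k.$$

From now on, $h$ and $\tilde x$ are computed from $A_j$.

*Step 2: identifying a limit measure.* Put $\theta=\tilde x/\|\tilde x\|$. Let $\omega_j$ be the image of the measure $N_jh\,\Pr[x\in dx]$ under $x\mapsto(h,\theta)$. These measures have bounded mass on the compact space $[0,1]\times\mathbb S^{p-1}$. Pass to a subsequence along which $\omega_j\Rightarrow\omega$ and $v_j:=A_j^{1/2}u_j\to v$. Then

$$\int\big(k(1-h)-a\big)\,h^{k-1}\,\theta^{\otimes2k}\,d\omega=0\qquad(k\ge1). \tag{14}$$

Let $g$ be a homogeneous polynomial of degree $2d$, with $d\ge1$. Let $\omega_g$ be the $h$-marginal of the signed measure $g(\theta)\omega$, and let $M_k$ be its $k$th moment. On the sphere, $g$ agrees with a homogeneous polynomial of degree $2k$ for each $k\ge d$. Thus (14) gives

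$$M_k=\frac{k-a}k\,M_{k-1}\qquad(k\ge d).$$

The moments of $B_a$ satisfy the same recursion. Finite signed measures on $[0,1]$ are determined by their moments, so $h^{d-1}\omega_g$ is a multiple of $h^{d-1}B_a$.

Taking $g=\|\theta\|^2$ shows that the $h$-marginal of $\omega$ is a multiple of $B_a$. In particular, no $\omega_g$ has an atom at zero. We may therefore cancel $h^{d-1}$ and conclude that $\omega_g=(\int g\,d\omega)B_a$ for every such $g$. These polynomials are dense among the even continuous functions on the sphere, and $\omega$ is symmetric in $\theta$. Hence $\omega=B_a\otimes\mu$ for a finite measure $\mu$ on the sphere.

*Step 3: reading off the tails.* We have $(u_j^Tx)^2=q\,(v_j^T\theta)^2$. Let $f(t)$ be either $\min(1,t)$ or $\mathbf 1\{t>s^{-2}\}$. Then

$$N_j\,\mathbf Ef\big((u_j^Tx)^2\big)=\int\frac{f\big(q(v_j^T\theta)^2\big)}h\,d\omega_j .$$

The integrands are uniformly bounded, because $\min(1,q)\le2h$. They converge uniformly near each point with $0<h<1$ and $q(v^T\theta)^2\ne s^{-2}$, and their limit is continuous there. These points have full $\omega$-measure. Using (3), we get

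$$N_j\,\mathbf Ef\big((u_j^Tx)^2\big)\to c_*\int_0^\infty f(t)\,t^{-a-1}dt,\qquad c_*=\frac{\sin\pi a}\pi\int|v^T\theta|^{2a}d\mu .$$

For $f(t)=\min(1,t)$, the left side tends to one by the choice of $N_j$. Therefore $c_*>0$. The other choice of $f$ gives $N_jF(su_j)\to c_*s^{2a}/a$, which proves the lemma. ∎

*Proof of necessity in Theorem 1.* We have $m(B_a)=1-a$. By (3) and integration by parts,

$$b(B_a)=\frac{\sin\pi a}\pi\int_0^\infty\log(1+q)\,q^{-a-1}dq=\frac1a.$$

So if $\Lambda_n\Rightarrow B_a$, equality holds in Lemma 2, and Lemma 3 applies. ∎

*Proof of Theorem 2.* If $b=\infty$, then (4) is trivial, with equality only for $\delta_1$. If $b=1$, then $\Lambda=\delta_0$ and equality holds. If $1<b<\infty$, Lemma 2 gives (4). In the case of equality, Lemmas 2 and 3 show that $x$ is uniformly regularly varying with index $2/b$, and Section B.1 then gives $\Lambda=B_{1/b}$. We have just checked that every $B_a$ gives equality. ∎

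### B.4 Proofs of Theorem 3 and Corollary 1

Discard any zero rows, and change coordinates so that $Z^TZ=I$. Then $\ell_i=\|z_i\|^2$ and

$$p\Delta=\mathbf E\operatorname{tr}S_n^{-1}=\mathbf E\sum_i\gamma_ih_i .$$

*Proof of (5).* We use the Stein equation for Beta laws [4, 8]. Given a measurable $g$ with $0\le g\le1$, put $\bar g=\int g\,dB_a$ and

$$f(h)=\frac{\pi}{\sin\pi a}\cdot\frac{\int_0^h(g-\bar g)\,dB_a}{h^{1-a}(1-h)^a},\qquad 0<h<1 .$$

Differentiation shows that, almost everywhere,

$$h(1-h)f'(h)+(1-a-h)f(h)=g(h)-\bar g. \tag{15}$$

The numerator of the second fraction is at most $B_a([0,h])\,B_a([h,1])$ in absolute value. Rescaling the variable of integration in (3) gives $B_a([0,h])\le h^{1-a}$ and $B_a([h,1])\le(1-h)^a$. Hence $|f|\le\pi/\sin\pi a$. Define $f(1)=-(g(1)-\bar g)/a$, which obeys the same bound.

If $\ell_i<1$, then (1) gives $h_i=Q_i/(Q_i+\gamma_i)$, where $Q_i\in(0,\infty)$ does not depend on $\gamma_i$. Consequently $\gamma_i\,\partial h_i/\partial\gamma_i=-h_i(1-h_i)$. Integration by parts for the gamma density gives $\mathbf E[\gamma\,\Phi'(\gamma)]=\mathbf E[(\gamma-a)\Phi(\gamma)]$ whenever $\Phi$ is locally absolutely continuous and both $\Phi$ and $\gamma\Phi'$ are bounded. Apply this to $\Phi=h_if(h_i)$ and use (15):

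$$\mathbf E\big[h_i(g(h_i)-\bar g)\big]=-\mathbf E\big[\gamma_ih_if(h_i)\big].$$

If $\ell_i=1$, then $h_i=1$, and the same identity holds by the definition of $f(1)$.

Summing over $i$ gives $|\int g\,d\Lambda_n-\bar g|\le\pi\Delta/\sin\pi a$. For $g(h)=h$ we have $f\equiv-1$, so $m(\Lambda_n)-(1-a)=\Delta$. This also gives the lower bound on $d_{TV}$.

*Proof of (6).* Let $\phi(u)=\mathbf Ee^{-u/\gamma_1}$. For independent random symmetric matrices $Y_i$, Tropp [19, Lemma 3.4] proves that

$$\mathbf E\operatorname{tr}\exp\sum_iY_i\le\operatorname{tr}\exp\sum_i\log\mathbf Ee^{Y_i}.$$

Taking $Y_i=-sz_iz_i^T/\gamma_i$, we obtain

$$\mathbf E\operatorname{tr}e^{-sS_n}\le\operatorname{tr}\exp\Big(\sum_i\frac{\log\phi(s\ell_i)}{\ell_i}\,z_iz_i^T\Big)\le\sum_i\ell_i\,\phi(s\ell_i)^{1/\ell_i}.$$

For the last step, take an orthonormal eigenbasis of the matrix in the exponent. For each basis vector $v$, apply Jensen's inequality with the weights $(z_i^Tv)^2$, which sum to one. Integrating over $s>0$ gives

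$$p\Delta\le\sum_iJ(\ell_i),\qquad J(\ell)=\int_0^\infty\phi(u)^{1/\ell}du. \tag{16}$$

If $Z$ is a stack of identity matrices, all the $Y_i$ commute and all the $\ell_i$ are equal, so (16) is an equality.

A change of variables in the gamma integral shows that

$$1-\phi(u)\sim\frac{\Gamma(1-a)}{\Gamma(1+a)}\,u^a\qquad(u\to0). \tag{17}$$

Thus $-\log\phi(u)$ is comparable to $u^a$ on $[0,1]$, and this interval contributes an amount comparable to $\ell^{1/a}$ to $J(\ell)$. The rest of the integral is at most $\phi(1)^{1/\ell-1}\int_0^\infty\phi=a\,\phi(1)^{1/\ell-1}$. Hence $J(\ell)$ is comparable to $\ell^{1/a}$ on $(0,1]$. For $a=1/2$ we have $\phi(u)=e^{-2\sqrt u}$, so $J(\ell)=\ell^2/2$. This proves (6) and its sharpness. ∎

*Proof of Corollary 1.* Apply Theorem 3 conditionally on the Gaussian matrix $Z$, and then average. Each $\ell_i$ is $\mathrm{Beta}(p/2,(n-p)/2)$, so

$$\mathbf E\ell_i^k=\prod_{j=0}^{k-1}\frac{p+2j}{n+2j}.$$

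The case $k=2$ gives (7). Taking $k=\lceil1/a\rceil$ and using Jensen's inequality gives $\mathbf E\ell_i^{1/a}\le C(p/n)^{1/a}$, with $C$ depending only on $a$. This yields the general bound. ∎

### B.5 Proof of Lemma 1

Let $V=\sum_jf(h_j)$, and let $V_{-i}$ be the same statistic computed after deleting row $i$. Deleting the row can only increase the other scores. Their total increase is at most $h_i$, since the rank cannot increase. Thus $|V-V_{-i}|\le2Lh_i$. The Efron–Stein inequality [1, Theorem 3.1] gives

$$\mathbf{Var}[V]\le\sum_i\mathbf E(V-V_{-i})^2\le4L^2\,\mathbf E\sum_ih_i^2\le4L^2p.\qquad∎$$

### B.6 Proof of Theorem 4

*Step 1: the design.* Let $G_n=n^{-1/a}S_n$. For $A\succeq0$, equation (17) and dominated convergence give

$$\mathbf Ee^{-\operatorname{tr}AG_n}=\big(\mathbf E\,\phi(n^{-1/a}z^TAz)\big)^n\to\exp\Big(-\frac{\Gamma(1-a)}{\Gamma(1+a)}\mathbf E(z^TAz)^a\Big)=\mathbf Ee^{-\operatorname{tr}AG}.$$

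So $G_n\Rightarrow G$, and both $\|G_n\|$ and $\|G_n^{-1}\|$ are $O_P(1)$.

For $A\succ0$ put $\xi_i(A)=n^{-1/a}x_i^TAx_i$, so that $h_i=\xi_i(G_n^{-1})$. The gamma density gives, for $f\ge0$,

$$\mathbf E\sum_if(\xi_i(A))=\frac1{\Gamma(a)}\,\mathbf E\Big[(z^TAz)^a\int_0^\infty f(t)\,t^{-a-1}\exp\Big(-\frac{z^TAz}{n^{1/a}t}\Big)dt\Big]. \tag{18}$$

Since $h_i\le\|G_n^{-1}\|\,\xi_i(I)$, it follows that

$$K(s):=\sum_i\min(1,sh_i)=O_P(s^a), \tag{19}$$

in the sense that the variables $K(s)/s^a$, over all $s>0$ and $n\ge p$, form a tight family.

*Step 2: the weighted estimators.* Let $U$ be an orthonormal basis matrix for the column space of $X$, with rows $u_i^T$. Put $W=\operatorname{Diag}(w_i)$ and $M=U^TWU$. For LEV and SLEV,

$$\mathbf E\big[\|M-I\|_F^2\mid X\big]\le\frac1r\sum_i\frac{h_i^2}{\pi_i}=O(1/r).$$

When $M$ is invertible, $\mathcal R=\|M^{-1}U^T(W-I)(I-H)\|_F^2$. Also,

$$\|U^T(W-I)(I-H)\|_F^2=V-\|M-I\|_F^2,\qquad V:=\sum_ih_i(w_i-1)^2 .$$

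Therefore

$$\mathcal R=(1+o_P(1))\,\big(V+O_P(1/r)\big). \tag{20}$$

*Step 3: repeated draws in LEV.* Let $I_1,\dots,I_r$ be the sampled indices. Expanding $V$ gives

$$V=\frac{p^2}{r^2}\sum_{k=1}^r\frac1{h_{I_k}}+p\Big(\frac{r-1}r\,\mathcal U-1\Big),\qquad \mathcal U=\frac1{r(r-1)}\sum_{k\ne l}\frac{\mathbf 1\{I_k=I_l\}}{\pi_{I_k}} .$$

Condition on $X$, and split $\mathcal U$ according to whether the repeated index lies in $\mathcal J=\{i:h_i>1/r\}$. We have $|\mathcal J|\le K(r)$ and $\pi(\mathcal J^c)\le K(r)/r$.

The part from $\mathcal J^c$ is nonnegative with mean $\pi(\mathcal J^c)$. The part from $\mathcal J$ is a U-statistic with mean $1-\pi(\mathcal J^c)$. Its kernel has second moment $|\mathcal J|$, and the conditional mean of the kernel given $I_1$ is $\mathbf 1\{I_1\in\mathcal J\}$. Its variance is therefore at most

$$\frac4r\,\pi(\mathcal J^c)+\frac{2|\mathcal J|}{r(r-1)}\le\frac{8K(r)}{r^2}.$$

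By (19), $\mathcal U=1+O_P(r^{a-1})$. Together with (20), this gives

$$\mathcal R_{LEV}=(1+o_P(1))\,\frac{p^2}{r^2}\sum_{k=1}^r\frac1{h_{I_k}}+O_P(r^{a-1}). \tag{21}$$

The last term is negligible in both (a) and (b), because $\kappa-(a-1)=a^2/(1-a)>0$ and $r^a=o(n)$.

*Proof of (a).* Put $\tau=r^{-1/(1-a)}=r^{-\kappa-2}$. The hypothesis says that $n^{1/a}\tau\to\infty$. Fix $s>0$, and define

$$f(t)=t(1-e^{-s\tau/t}),\qquad Y_n(A)=r\sum_if(\xi_i(A)).$$

Then

$$\mathbf E\Big[\exp\Big(-s\tau\sum_k\frac1{h_{I_k}}\Big)\,\Big|\,X\Big]=\Big(1-\frac{Y_n(G_n^{-1})}{pr}\Big)^r. \tag{22}$$

Rescale $t$ by $\tau$ in (18) and use $r\tau^{1-a}=1$. For fixed $A\succ0$, dominated convergence gives

$$\mathbf EY_n(A)\to\frac{\mathbf E(z^TAz)^a}{\Gamma(a)}\int_0^\infty t^{-a}(1-e^{-s/t})\,dt=\frac{s^{1-a}}{1-a}\,\mathbf E(z^TAz)^a .$$

The summands of $Y_n(A)$ are independent, nonnegative and at most $rs\tau\to0$. Hence its variance tends to zero, and it converges in probability to the same limit.

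Since $f$ is increasing, $Y_n$ is monotone in the positive semidefinite order. For each $\eta\in(0,1)$, a compact set of positive definite matrices is covered by finitely many order intervals $[(1-\eta)A,(1+\eta)A]$. The convergence is therefore uniform in probability on compact sets. It follows that $Y_n(G_n^{-1})/p\Rightarrow Ds^{1-a}$.

Taking expectations in (22) gives the limit $\mathbf E\exp(-Ds^{1-a})$, which is the Laplace transform of $D^{1/(1-a)}\Xi$. Now (21) proves (a).

*Proof of (b).* By (21), we must show that $\sum_k1/(nr\pi_{I_k})\to1$ in probability. Fix $\eta>0$, and let $\delta_n$ be the fraction of rows with $1/(nr\pi_i)>\eta$. Given $X$, the summands exceeding $\eta$ have total mean $\delta_n$. The others have total mean $1-\delta_n$ and total variance at most $\eta$.

We have $n^{1/a}h_1\ge\|x_1\|^2/\|G_n\|$, and the hypothesis gives $n^{1/a}/(nr)\to0$. Thus $\mathbf E\delta_n=\Pr[h_1<p/(\eta nr)]\to0$. Since $\eta$ is arbitrary, (b) follows.

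*Proof of (c).* For LEVUNW we have $0\preceq W\preceq I$, so

$$p+\mathcal R=\operatorname{tr}(M^{-1}U^TW^2UM^{-1})\le\operatorname{tr}M^{-1}.$$

Also $M=\sum_i\pi_iu_iu_i^T+O_P(r^{-1/2})$. For every $s>0$,

$$\sum_i\pi_iu_iu_i^T\succeq\frac1{ps}\sum_{h_i>1/s}u_iu_i^T\succeq\frac1{ps}\Big(1-\frac{K(s)}s\Big)I .$$

By (19), a large fixed $s$ makes $K(s)/s\le1/2$ with probability as close to one as desired. This proves (c).

*Proof of (d).* For SLEV,

$$\mathbf E[V\mid X]\le\frac1r\sum_i\frac{h_i}{\pi_i}\le\frac1r\sum_i\min\Big(\frac p\alpha,\frac{nh_i}{1-\alpha}\Big)\le \frac{C\,K(n)}r .$$

The upper bound follows from (19) and (20).

For the lower bound, generate each draw by first choosing the uniform distribution with probability $1-\alpha$. The uniform draws are independent of $X$. Since $r=o(n)$, with probability tending to one they include between $(1-\alpha)r/2$ and $r$ distinct rows. Let $i$ be the one with the largest norm.

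By (18), $\Pr[\|x\|^2>t]$ is asymptotic to a constant times $t^{-a}$. So $\|x_i\|^2$ has exact order $r^{1/a}$ in probability, and $h_i$ has exact order $(r/n)^{1/a}$. The latter is $o(1/n)$, because $r=o(n^{1-a})$. With probability tending to one, therefore, $\pi_i\le1/n$ and

$$V\ge h_i\,(n/r-1)^2 .$$

The right side has exact order $(n/r)^{2-1/a}$ in probability, which diverges when $\nu>1$. Equation (20) completes the proof. ∎
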